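# Worst-case transient growth of stable gradient-adjusted RMSProp on the least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable gradient-adjusted RMSProp (SGA-RMSProp) uses a diagonal preconditioner that never increases, changes by a relative amount at most $\varepsilon$ per step, and stays in a range of ratio $\rho$. Li, Xu, and Xing proved that on consistent least squares problems, with large batches and small $\varepsilon$, it converges R-linearly with prefactor one. We show that for batch size one the worst-case prefactor is exponential in the dimension $d$. Let $\Gamma(\rho)>1$ be the reciprocal of an explicit elliptic modulus, and fix $1<\Gamma<\Gamma(\rho)$. For every $\varepsilon>0$ and all large $d$, we construct a problem on which the expected error grows by the factor $\Gamma^d$, although the condition number is bounded independently of $d$ and $\varepsilon$. The run uses the selection rule from their experiments and a step size no larger than the Kaczmarz step. At such step sizes the growth never exceeds $\rho^{d/2}$, while $\Gamma(\rho)\sim\sqrt\rho/2$ as $\rho\to\infty$. For $\rho$ near one we prove a stronger upper bound, and the worst-case growth is $\exp\big(d\,e^{-\Theta(1/\sqrt{\rho-1})}+O(1)\big)$. The critical range for a dimension-free prefactor is therefore $\rho-1\asymp1/\log^2d$.

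## 1. Introduction

Consider the linear least squares problem (LLSP)
$$\min_{x\in\mathbb R^d}\ \tfrac12\|Ax-b\|^2, \tag{1.1}$$
where $A=(a_1,\dots,a_n)^\top$ has full column rank. We assume throughout that it is consistent, so that $Ax^*=b$. At iteration $k$, indices $i_1,\dots,i_B$ are drawn independently with probabilities $p_1,\dots,p_n>0$, and the stochastic gradient is
$$g_k=\frac1B\sum_{l=1}^B\frac{1}{p_{i_l}}\,a_{i_l}\big(a_{i_l}^\top x_k-b_{i_l}\big).$$
RMSProp [15] then performs the updates
$$u_k=\beta_ku_{k-1}+(1-\beta_k)g_k^2,\qquad D_k=\operatorname{diag}(u_k)^{-1/2},\qquad x_{k+1}=x_k-\eta D_kg_k, \tag{1.2}$$
where the square is taken entrywise. Let $\lambda_1$ and $\lambda_d$ be the extreme eigenvalues of $A^\top A$, and put $\kappa=\lambda_1/\lambda_d$ and $L=\max_j\|a_j\|^2/p_j$.

Li, Xu, and Xing [9] introduced SGA-RMSProp. It chooses $\beta_k$ so that $D_k$ is nonincreasing, has entries in $[\underline u,\overline u]$, and satisfies $\|D_k^{-1}D_{k-1}-I\|\le\varepsilon$. They call $\varepsilon$ the adjusted level. Write $\rho=\overline u/\underline u$. Their Corollary 4.4 gives
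$$\mathbb E\|x_{K+1}-x^*\|\le\Big(1-\frac1{\rho(\kappa+1)}\Big)^K\|x_1-x^*\| \tag{1.3}$$
when $\eta\overline u=2/(\lambda_1+\lambda_d)$, $\varepsilon\le1/(2\rho(\kappa+1))$, and $B$ is at least a constant times $\rho^2\kappa\,(L/\lambda_d)\log(2d)$. This batch size exceeds $d$, whereas their experiments include $B=50$ with $d=100$.

Stochastic gradient descent (SGD), the case $D_k\equiv\overline uI$, needs no large batch. If $\eta\overline uL\le1$, that is, if the step is at most the Kaczmarz step, then its error never increases and
$$\mathbb E\|x_{K+1}-x^*\|^2\le(1-\eta\overline u\lambda_d)^K\|x_1-x^*\|^2 \tag{1.4}$$
for every $B$ [11, 14]. It is natural to hope that (1.3) extends to this regime, perhaps with a moderate prefactor, since the preconditioner only shortens the steps and does so slowly. We determine how large the prefactor must be.

Monotone preconditioners were proposed by Reddi et al. [13] to repair the non-convergence of Adam. Under interpolation, Vaswani et al. [16] analyze AMSGrad with a monotone, bounded preconditioner. They assume that the iterates stay in a ball, and their bound is proportional to its squared radius. The general tool for bounding such a radius is the variable metric quasi-Fejér argument of Combettes and Vũ [3]. In our setting it gives the factor $\rho^{d/2}$ (Lemma 3.1). We know of no earlier example showing that exponential growth occurs on LLSP with independent sampling, and no earlier improvement of this exponent that is valid for all $\varepsilon$, $B$, and $\kappa$.

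Other related work concerns different step size rules or different regimes. Liu et al. [10] analyze AdaGrad without a bounded domain. Attia and Koren [2] give a one-dimensional lower bound on the distance reached by AdaGrad steps under additive noise. Dereich and Jentzen [6] prove error estimates for the original RMSProp, including on least squares. An and Huo [1] study how fast a preconditioner must stabilize for the Polyak–Ruppert limit theorem to hold.

Our results are the following.

- **Exponential growth.** For every $\rho>1$ we define a number $\Gamma(\rho)>1$. For the ratios used in [9], $\Gamma(5)\approx1.30$ and $\Gamma(10)\approx1.70$. Fix $1<\Gamma<\Gamma(\rho)$ and $\theta\in(0,1]$. For every $\varepsilon>0$ and all large $d$, there is an LLSP with bounded $\kappa$ and $\eta\overline uL=\theta$ on which SGA-RMSProp multiplies the expected error by $\Gamma^d$. The run uses $B=1$, uniform sampling, and the selection rule from the experiments of [9]. With $\kappa$ polynomial in $d$, the growth has probability at least $1-1/d$ (Theorem 4.7). In particular, the level required for (1.3) does not prevent it.

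- **An upper bound.** If $\rho-1$ is below an absolute constant and $\eta\overline uL\le1$, then SGA-RMSProp converges R-linearly in mean square for every $B$, $\varepsilon$, and selection rule. The rate is that of (1.4) up to a constant factor in the exponent, and the prefactor is $4\exp(d\,e^{-c/\sqrt{\rho-1}})$ (Theorem 5.2).

- **The critical range.** For $\eta\overline uL\le1$, the base of the worst-case growth lies between $\Gamma(\rho)$ and $\sqrt\rho$, and these differ by a factor $2+o(1)$ as $\rho\to\infty$. As $\rho\to1$, the logarithm of the base is $e^{-\Theta(1/\sqrt{\rho-1})}$. The transition from bounded to unbounded growth occurs at $\rho-1\asymp1/\log^2d$ (Corollary 5.3).

The examples are worst-case constructions. They contain many rows of very small norm, start far from $x^*$, and depend on $\varepsilon$. They do not contradict (1.3), whose batch size condition they violate.

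Section 2 collects the tools we use, and Section 3 recalls the algorithm. Section 4 proves the lower bound and Section 5 the upper bound. Section 6 lists open questions.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_W^2=\langle x,Wx\rangle$, and $e_j$ for the coordinate vectors. The open unit disc and the unit circle are $\mathbb D$ and $\mathbb T$. A holomorphic function is called *real* if its Taylor coefficients at $0$ are real. Throughout, $\rho>1$ and $\delta=\rho-1$.

### 2.2. Complex analysis

The following region is bounded by an ellipse with foci $\pm1$:
$$\mathcal E=\Big\{z\in\mathbb C:\ \frac{2(\operatorname{Re}z)^2}{\sqrt\rho+1}+\frac{2(\operatorname{Im}z)^2}{\sqrt\rho-1}<1\Big\}.$$

**Lemma 2.1** (Schwarz; see [12, Chapter VI]). *Let $\mathsf k\in(0,1)$ be the elliptic modulus with nome $q=(\sqrt\rho+\sqrt{\rho-1})^{-2}$. There is an odd real conformal map $F$ of $\mathbb D$ onto $\mathcal E$ that extends to a homeomorphism of the closures, increases on $(-1,1)$, and satisfies $F(\sqrt{\mathsf k})=1$.*

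We define $\Gamma(\rho)=1/\mathsf k$. The complementary nome is $\tilde q=\exp\big(-\pi^2/(2\operatorname{arsinh}\sqrt\delta)\big)$. Jacobi's product formulas [17, Chapter XXI] give
$$\Gamma(\rho)=\frac1{4\sqrt q}\prod_{i\ge1}\Big(\frac{1+q^{2i-1}}{1+q^{2i}}\Big)^4=\prod_{i\ge1}\Big(\frac{1+\tilde q^{\,2i-1}}{1-\tilde q^{\,2i-1}}\Big)^4 .$$
Hence $\Gamma(\rho)$ is increasing, $\Gamma(\rho)\sim\sqrt\rho/2$ as $\rho\to\infty$, and
$$\Gamma(\rho)>\frac{\sqrt\rho+\sqrt{\rho-1}}4,\qquad \log\Gamma(\rho)>8\exp\Big(-\frac{\pi^2}{2\operatorname{arsinh}\sqrt\delta}\Big). \tag{2.1}$$

**Lemma 2.2.** (a) (Fejér–Riesz) *A strictly positive cosine polynomial equals $|P|^2$ on $\mathbb T$ for a real polynomial $P$ with no zeros in $\overline{\mathbb D}$.*

(b) (Carathéodory [7, Theorem I.2.1]) *Let $h$ be real and holomorphic on $\mathbb D$ with $\sup|h|<1$. For every $i$, there is a real finite Blaschke product whose Taylor coefficients agree with those of $h$ up to order $i$.*

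The Blaschke product in (b) comes from the Schur algorithm, which preserves real coefficients.

### 2.3. Probability theory

**Lemma 2.3** (Doob; Davis [5]). *Let $(\zeta_k)$ be a finite sequence of bounded martingale differences in $\mathbb R^d$. Then*
$$\mathbb E\max_l\Big\|\sum_{k<l}\zeta_k\Big\|^2\le4\,\mathbb E\sum_k\|\zeta_k\|^2 .$$
*If $d=1$, then also $\mathbb E\max_l|\sum_{k<l}\zeta_k|\le C\,\mathbb E(\sum_k\zeta_k^2)^{1/2}$ for an absolute constant $C$.*

## 3. SGA-RMSProp

The algorithm of [9] starts from $u_0=\overline u^{-2}(1,\dots,1)^\top$ and runs (1.2). If $g_{k,j}^2\le u_{k-1,j}$ for some $j$, it sets $\beta_k=1$. Otherwise it selects $\beta_k$ with
$$0\le1-\beta_k\le\min\Big\{1,\ \min_j\frac{\min\{\underline u^{-2}-u_{k-1,j},\ (2\varepsilon+\varepsilon^2)u_{k-1,j}\}}{g_{k,j}^2-u_{k-1,j}}\Big\}. \tag{3.1}$$
A *selection rule* is any way of making this choice that does not depend on future batches. The *midpoint rule* takes $1-\beta_k$ to be half of the right-hand side. It is the rule used in the experiments of [9].

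From now on we translate so that $x^*=0$, and we put
$$\tau=\eta\overline u,\qquad H=\tau A^\top A,\qquad W_k=\overline uD_k^{-1},\qquad\Delta_k=W_k-W_{k-1},\qquad M_k=\frac\tau B\sum_{l=1}^B\frac{a_{i_l}a_{i_l}^\top}{p_{i_l}}.$$
By [9, Proposition 3.1], the iteration becomes
$$x_{k+1}=x_k-W_k^{-1}M_kx_k,\qquad I=W_0\preceq W_1\preceq\dots\preceq\rho I. \tag{3.2}$$
Let $L_B=L/B+(1-1/B)\lambda_1$, and note that $L_B\le L$. Independence within a batch gives
$$\mathbb EM_k=H,\qquad\mathbb EM_k^2\preceq\tau L_BH,\qquad0\preceq M_k\preceq\tau LI. \tag{3.3}$$
For every vector $v$, expanding the square gives
$$\|x_{k+1}-v\|_{W_k}^2-\|x_k-v\|_{W_{k-1}}^2=\|x_k-v\|_{\Delta_k}^2-2\langle M_kx_k,x_k-v\rangle+\|M_kx_k\|_{W_k^{-1}}^2. \tag{3.4}$$

The next lemma is the argument of [3], specialized to diagonal metrics.

**Lemma 3.1.** *Let $W_0\preceq W_1\preceq\cdots$ be diagonal $d\times d$ matrices with diagonal entries in $[1,\rho]$. Let $0\preceq M_k\preceq I$ and $x_{k+1}=x_k-W_k^{-1}M_kx_k$. Then*
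$$\|x_{K+1}\|^2+\sum_{k=1}^K\langle x_k,M_kx_k\rangle\le\rho^d\|x_1\|^2 .$$

*Proof.* By (3.4) with $v=0$,
$$\|x_{k+1}\|_{W_k}^2+\langle x_k,M_kx_k\rangle\le\|x_k\|_{W_k}^2\le\frac{\det W_k}{\det W_{k-1}}\|x_k\|_{W_{k-1}}^2 .$$
Divide by $\det W_k$ and sum over $k$. Then use $\det W_k\le\rho^d$ and $\|x_1\|_{W_0}^2\le\det W_0\,\|x_1\|^2$. ∎

## 4. Lower bound analysis of SGA-RMSProp

The construction has three steps. We first find a sequence of oblique projections that increases the norm. We then arrange for independent sampling to carry out this sequence repeatedly on fresh blocks of coordinates. Finally, we show that the midpoint rule produces the required changes of metric.

### 4.1. Amplifiers

**Definition 4.1.** An *amplifier* with $\ell$ stages and gain $G$ consists of vectors $y_0,\dots,y_\ell$ with $\|y_0\|=1$ and $\|y_\ell\|=G$, together with disjoint nonempty sets of coordinates $S_1,\dots,S_\ell$. Let $\Omega_s$ be diagonal, with entries $\rho$ on $S_1\cup\dots\cup S_s$ and $1$ elsewhere. We require:

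- (A1) $\langle\Omega_s(y_{s-1}-y_s),y_{s'}\rangle=0$ for $1\le s\le s'\le\ell$;
- (A2) $(y_{s-1})_j\ne0$ for every $s$ and every $j\in S_s$.

Thus stage $s$ raises the weights on $S_s$ and imposes one more linear equation. The vector $y_s$ is the $\Omega_s$-orthogonal projection of $y_{s-1}$ onto the solutions of the first $s$ equations.

**Lemma 4.2.** *Let $\varphi,\psi$ be real, holomorphic on $\mathbb D$, and continuous on $\overline{\mathbb D}$. Let $0<r<1$, and suppose that*
$$\varphi(0)=0,\qquad|\varphi+\overline\psi|^2+\delta|\psi|^2=1\ \text{ on }\mathbb T,\qquad\delta\varphi(r)\psi(r)=-1. \tag{4.1}$$
*Then for every $\ell\ge1$ there is an amplifier with $\ell$ stages and gain $r^{-\ell}$ in dimension at most $3\ell+1$. If $\varphi$ and $\psi$ are rational, the dimension can be taken at most $\ell+C$, with $C$ independent of $\ell$.*

*Proof.* We first work in $\ell_2(\mathbb Z)$. Let $T$ be the right shift, and let $\Omega_s'$ multiply the coordinates $j\le s$ by $\rho$. Define real sequences $\chi$ and $\xi$ by their Fourier series on $\mathbb T$:
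$$\sum_j\chi_jz^j=\varphi+\overline\psi,\qquad\sum_j\xi_jz^j=\frac{\varphi+\overline\psi}{1-r\overline z}.$$
Then $\chi=\xi-rT^{-1}\xi$. The vectors $y_s'=r^{-s}T^s\xi$ therefore satisfy
$$\Omega_s'(y_{s-1}'-y_s')=-r^{-s}T^s\Omega_0'\chi .$$
Since $\varphi(0)=0$, the Fourier series of $\Omega_0'\chi$ is $\varphi+\rho\overline\psi$. On $\mathbb T$ we have
$$(\overline\varphi+\rho\psi)(\varphi+\overline\psi)=|\varphi+\overline\psi|^2+\delta|\psi|^2+\delta\varphi\psi=1+\delta\varphi\psi .$$
For $i\ge0$, the formulas of Parseval and Cauchy give
$$\langle\Omega_0'\chi,T^i\xi\rangle=\frac1{2\pi\mathrm i}\oint_{\mathbb T}\frac{z^i(1+\delta\varphi\psi)(z)}{z-r}\,dz=r^i\big(1+\delta\varphi(r)\psi(r)\big)=0 .$$
This proves (A1) for $y_s'$ and $\Omega_s'$.

The case $s=s'=1$ of (A1) implies $\|y_1'\|_{\Omega_1'}\le\|y_0'\|_{\Omega_1'}$, that is,
$$r^{-2}\|\xi\|_{\Omega_0'}^2\le\|\xi\|_{\Omega_0'}^2+\delta\xi_1^2 .$$
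Since $\xi\ne0$, it follows that $\xi_1\ne0$. Hence $(y_{s-1}')_s=r^{1-s}\xi_1\ne0$ for every $s$.

We now pass to finite dimension. The operators $\Omega_1',\dots,\Omega_\ell'$ all equal $\rho I$ on the coordinates $j\le1$, and all equal $I$ on the coordinates $j>\ell$. Replace each of these two groups of coordinates by an orthonormal basis of the span of the restrictions of $y_0',\dots,y_\ell'$ to it. In the first group, choose the basis so that $y_0'$ has no zero coordinate, which is possible because $\xi_1\ne0$. Let $S_1$ be this group and let $S_s=\{s\}$ for $2\le s\le\ell$. After division by $\|\xi\|$, we have an amplifier of gain $r^{-\ell}$ in dimension at most $(\ell+1)+(\ell-1)+(\ell+1)$.

If $\varphi$ and $\psi$ are rational, then so is the Fourier series of $\xi$. Both tails of $\xi$ then satisfy linear recurrences, so the two spans have dimension bounded independently of $\ell$. ∎

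**Lemma 4.3.** (a) *For every $\ell\ge1$, there is an amplifier of gain $\Gamma(\rho)^\ell$ in dimension at most $3\ell+1$.*

(b) *For every $1<\Gamma<\Gamma(\rho)$ there is a constant $C$ such that, for every $\ell\ge1$, there is an amplifier of gain at least $\Gamma^\ell$ in dimension at most $\ell+C$.*

*Proof.* Given an odd real function $F$, define $\varphi$ and $\psi$ by
$$\varphi(w^2)=\rho^{1/4}\delta^{-1/2}\,wF(w),\qquad\psi(w^2)=-\rho^{-1/4}\delta^{-1/2}\,F(w)/w .$$
Then $\varphi(0)=0$ and $\delta\varphi(w^2)\psi(w^2)=-F(w)^2$. For $|w|=1$, a direct computation gives
$$|\varphi+\overline\psi|^2+\delta|\psi|^2=\frac2\delta\big(\sqrt\rho\,|F|^2-\operatorname{Re}F^2\big)=\frac{2(\operatorname{Re}F)^2}{\sqrt\rho+1}+\frac{2(\operatorname{Im}F)^2}{\sqrt\rho-1}. \tag{4.2}$$
For the map $F$ of Lemma 2.1, (4.1) therefore holds with $r=\mathsf k$. This proves (a).

For (b), put $r_1=1/\Gamma\in(\mathsf k,1)$, so that $F(\sqrt{r_1})>1$. Take a Taylor polynomial of $F(tw)$ of high degree, with $t<1$ close to one. This gives an odd real polynomial $F_1$ with $F_1(\overline{\mathbb D})\subset\mathcal E$ and $F_1(\sqrt{r_1})>1$. The corresponding polynomials $\varphi_1$ and $\psi$ satisfy
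$$|\varphi_1+\overline\psi|^2<1-\delta|\psi|^2\ \text{ on }\mathbb T,\qquad\delta\varphi_1(r_1)\psi(r_1)<-1 .$$

We restore equality by the completion that is standard in the Nehari problem [7, Chapter IV]. By Lemma 2.2(a), write $1-\delta|\psi|^2=|P|^2$ on $\mathbb T$. With $e=\deg\psi$, the function
$$h(z)=z^e\big(\varphi_1(z)+\psi(1/z)\big)/P(z)$$
is real and holomorphic on $\overline{\mathbb D}$, and $\sup|h|<1$. Let $\Theta$ be a Blaschke product as in Lemma 2.2(b), agreeing with $h$ up to an order $i\ge e$. Put
$$\varphi=\varphi_1+z^{-e}P\,(\Theta-h).$$
Then $\varphi$ is real, rational, and holomorphic on $\overline{\mathbb D}$, with $\varphi(0)=0$. On $\mathbb T$ we have $|\varphi+\overline\psi|=|P\Theta|=|P|$, which is the second condition in (4.1).

As $i\to\infty$, we have $\Theta(r_1)\to h(r_1)$. So $\delta\varphi(r_1)\psi(r_1)<-1$ for large $i$. Since $\varphi(0)=0$, the last condition in (4.1) holds at some $r\in(0,r_1)$. Now apply Lemma 4.2. ∎

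### 4.2. A chain of amplifiers

Fix $\theta\in(0,1]$ and an amplifier in $\mathbb R^{m-1}$ with $\ell$ stages and gain $G\ge8\rho/\theta$. Put $G_0=\theta G/(8\rho)\ge1$. In this subsection, $C$ denotes constants that depend only on $\rho$, $\theta$, and the amplifier.

**One block.** Append a coordinate of weight one, and put $z_s=(y_s,1)/\sqrt2\in\mathbb R^m$. Let $f_s$ be a positive multiple of $\Omega_s(z_{s-1}-z_s)$ with $\|f_s\|^2\le\theta$. Let $v$ be the unit vector in the direction $(y_\ell,-\langle y_\ell,y_0\rangle)$, and write $\Omega=\Omega_\ell$. Then $\|z_0\|=1$, and
$$f_s\perp z_{s'}\ \ (s\le s'),\qquad v\perp z_0,f_1,\dots,f_\ell,\qquad\langle\Omega v,z_\ell\rangle\ge\frac{G^2-G}{2G}\ge\frac{7G}{16}. \tag{4.3}$$

**The rows.** Let $d>m$ and $N=\lfloor(d-1)/m\rfloor$. Split the coordinates into $N$ blocks $X_1,\dots,X_N$ of size $m$ and between $1$ and $m$ spare coordinates. Put $\nu=\lceil1/\varepsilon\rceil$, and let $\mu,\mu'$ be reciprocals of positive integers. We use three kinds of rows.

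| Rows | Level | Weight of each row |
|---|---|---|
| a *probe* for each coordinate $j\in S_s$ of each block | $2s-1$ | $\nu\mu^{2s-1}$ |
| $f_s$, placed in each block | $2s$ | $\mu^{2s}$ |
| *slow rows* | $2\ell+1$ | $\mu^{2\ell+1}$ |

The slow rows are:

- in each block, $\sqrt\theta$ times an orthonormal basis of $v^\perp$, called the *basis rows*;
- $\sqrt\theta\,e_j$ for each spare coordinate $j$;
- for $1\le t\le N$, *link* $t$, which equals $\sqrt{\theta/2}\,\Omega v/\rho$ on block $t$ and $\sqrt{\theta/2}\,z_0$ on block $t+1$.

Link $N$ has no second part, and its weight is multiplied by $\mu'$. All rows other than probes are called *working rows*, and they have squared norm at most $\theta$. Let $Z$ be the total weight, so that $\nu N\mu\le Z\le C\nu N\mu$. Each row is sampled with probability proportional to its weight. Put $p=\mu^{2\ell+1}/Z$.

In this subsection, $H$ is the sum of $\hat a\hat a^\top$ over the working rows $\hat a$, weighted by their probabilities. We claim that
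$$\frac{\mu'p}{C}\,I\preceq H\preceq\frac CZ\,I. \tag{4.4}$$
The upper bound holds because each row meets at most two blocks and each block meets boundedly many rows.

For the lower bound, let $\Pi$ be the orthogonal projection onto $v^\perp$ and set $X_{N+1}=0$. The slow rows control the spare coordinates, the vectors $\Pi X_t$, and the numbers $\langle\Omega v,X_t\rangle/\rho+\langle z_0,X_{t+1}\rangle$. The remaining components are controlled by
$$|\langle z_0,X_{t+1}\rangle|\le\|\Pi X_{t+1}\|,\qquad|\langle v,X_t\rangle|\le|\langle\Omega v,X_t\rangle|+\rho\|\Pi X_t\|,$$
which follow from $z_0\perp v$ and $\langle\Omega v,v\rangle\ge1$.

**The ideal process.** Start with $W=I$, $X_1=z_0$, and all other coordinates zero. At each step, sample one row.

- A working row $\hat a$ replaces $x$ by $x-W^{-1}\hat a\hat a^\top x$.
- The probe of coordinate $j$ leaves $x$ unchanged. If $x_j\ne0$, it replaces the weight $w_j$ by $\Psi(w_j)$, where
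$$\Psi(w)^2=w^2+\tfrac12\min\{\rho^2-w^2,\ (2\varepsilon+\varepsilon^2)w^2\}.$$

The weights always stay below $\rho$, and Lemma 3.1 applies to this process. One application of $\Psi$ raises $w$ by at most $\rho\min\{\varepsilon,1\}\le2\rho/\nu$. It also either raises $w^2$ by at least $1/\nu$ or halves $\rho^2-w^2$. Hence, for $0<\gamma\le1/2$, at most $C\nu\log(1/\gamma)$ applications bring $w$ within $\gamma$ of $\rho$.

**Lemma 4.4.** *Suppose that at some stopping time a block is in the state $X=cz_0$, $W=I$, with $c\ne0$. Let $0<\gamma\le1/2$. With conditional probability at least $1-C\mu\log(1/\gamma)$, the block reaches a state with*
$$|\langle v,WX\rangle|\ge\tfrac38G|c|,\qquad0\preceq\Omega-W\preceq\gamma I \tag{4.5}$$
*before any slow row that meets it is sampled.*

*Proof.* By homogeneity, assume $c=1$. Let $\omega\in(0,1/2)$ be a small constant, fixed at the end. We may assume $\gamma\le\omega$, at the cost of changing $C$. The constants in $O(\cdot)$ below do not depend on $\omega$, $\gamma$, $\mu$, $\varepsilon$, or $d$.

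Divide time into consecutive, possibly empty, phases $1,\dots,2\ell$. Phase $2s-1$ ends as soon as $w_j\ge\rho-\gamma$ for all $j\in S_s$. Phase $2s$ ends as soon as $|\langle f_i,X\rangle|\le\omega$ for all $i\le s$.

Call a sample *premature* if its row meets the block and its level exceeds the number of the current phase. Charge $1/\nu$ for a premature probe and $1$ for a premature working row. Stop when the total charge exceeds $\omega$. Before the stop, no premature working row occurs, and premature probes raise $\operatorname{tr}W$ by at most $2\rho\omega$.

We show by induction that $X=z_s+O(\omega)$ at the end of phase $2s$, unless we have stopped. We also bound the expected length of each phase up to the stop.

*Phase $2s-1$.* Only the working rows $f_1,\dots,f_{s-1}$ act on the block, and they are orthogonal to $z_{s-1}$. Thus $X-z_{s-1}$ obeys the same linear recursion as $X$, and by Lemma 3.1 it remains $O(\omega)$.

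For small $\omega$, (A2) now gives $X_j\ne0$ for $j\in S_s$, so every probe of such a coordinate applies $\Psi$. Each step of the phase samples the probe of an unfinished coordinate with probability at least $\nu\mu^{2s-1}/Z$. There are at most $O(\nu\log(1/\gamma))$ such steps. The expected length is therefore $O(Z\mu^{-(2s-1)}\log(1/\gamma))$.

*Phase $2s$.* Here $W=\Omega_s+O(\omega)$ throughout. By monotonicity, the total variation of $W$ during the phase is $O(\omega)$. The vector $E=X-z_s$ obeys the linear recursion, so $E=O(1)$ by Lemma 3.1.

Let $\Pi_s$ be the orthogonal projection onto $\{f_1,\dots,f_s\}^\perp$. At the start of the phase,
$$WE=\Omega_s(z_{s-1}-z_s)+O(\omega),$$
so $\Pi_sWE=O(\omega)$. The working rows leave $\Pi_sWE$ unchanged, and the probes change it by $O(\omega)$ in total. At the end of the phase we also have $(I-\Pi_s)E=O(\omega)$. At that time,
$$\|E\|^2\le\langle WE,E\rangle=\langle\Pi_sWE,E\rangle+\langle WE,(I-\Pi_s)E\rangle=O(\omega)\|E\| ,$$
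which completes the induction.

Each step of this phase samples some $f_i$ with $i\le s$ and $|\langle f_i,E\rangle|>\omega$ with probability at least $\mu^{2s}/Z$. By the bound on the sum in Lemma 3.1, there are at most $O(\omega^{-2})$ such steps. The expected length is therefore $O(Z\mu^{-2s}\omega^{-2})$.

In phase $i$, the expected charge per step is $O(\mu^{i+1}/Z)$. The expected total charge is thus $O\big(\mu(\omega^{-2}+\log(1/\gamma))\big)$. By Markov's inequality, the probability of stopping is at most this quantity divided by $\omega$.

If we do not stop, the final state has $\Omega-W\preceq\gamma I$ and $\langle v,WX\rangle=\langle\Omega v,z_\ell\rangle+O(\omega)$. By (4.3), a sufficiently small fixed $\omega$ gives (4.5). ∎

**Proposition 4.5.** *For every $\varepsilon>0$, each of the following holds for the ideal process with a suitable choice of $\mu$, $\mu'$, and a deterministic $K$.*

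(a) *Provided $N\ge C$: the condition number of $H$ is at most $C$, $K\lambda_{\min}(H)\ge N/C$, and*
$$\mathbb E\|x_{K+1}\|\ge\frac{(G_0/4)^N}{CN}.$$

(b) *The condition number of $H$ is at most $d^C$, and $\mathbb P(\|x_{K+1}\|\ge G_0^N)\ge1-1/d$.*

*Proof.* Put $\sigma_0=0$, and let $\sigma_t$ be the first step after $\sigma_{t-1}$ that samples link $t$. For $t\ge2$, block $t$ is zero and has weights $I$ before step $\sigma_{t-1}$. Indeed, until then every working row that meets it has zero residual when sampled, and its probes do nothing.

Just after step $\sigma_{t-1}$, block $t$ therefore equals $c_tz_0$. Here $c_1=1$ and
$$c_{t+1}=-\frac\theta{2\rho}\langle\Omega v,X_t\rangle,$$
with $X_t$ evaluated just before step $\sigma_t$. Say that block $t$ *succeeds* if the event of Lemma 4.4 occurs, and let $\sigma_t'<\sigma_t$ be the time at which (4.5) is reached.

Between $\sigma_t'$ and $\sigma_t$, the restriction to block $t$ of every sampled working row is orthogonal to $v$. This includes link $t-1$, since $z_0\perp v$. So $\langle v,WX_t\rangle$ changes only through probes, which can raise the trace of the weights of this block by at most $m\gamma$.

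Suppose that $\|X_t\|\le R|c_t|$ from $\sigma_t'$ up to some time before $\sigma_t$, and that $\gamma=1/((m+1)R)$. Then, up to that time,
$$|\langle\Omega v,X_t\rangle|\ge\tfrac38G|c_t|-(m+1)\gamma R|c_t|\ge\tfrac14G|c_t|. \tag{4.6}$$
In particular, $\|X_t\|\ge G_0|c_t|$ during this period. If the period lasts until step $\sigma_t$, then $|c_{t+1}|\ge G_0|c_t|$.

Let $\sigma^*$ be the first step after $\sigma_{N-1}$ that samples a fixed basis row of block $N$. The times $\sigma_{N-1}$ and $\sigma^*$ are sums of $N-1$ and $N$ independent geometric variables with parameter $p$. If block $N$ succeeds, then $\sigma_{N-1}\le\sigma_N'<\sigma^*$.

*Proof of (b).* By Lemma 3.1, $\|x\|\le\rho^{d/2}$ at all times. As long as $|c_t|\ge1$, we may therefore take $R=\rho^{d/2}$, and then $\log(1/\gamma)\le Cd$.

Choose $\mu^{-1}$ of order $Cd^3$, so that each block fails with conditional probability at most $1/(3d^2)$. Put $\mu'=1/(12d^3)$ and $K=\lceil3dN/p\rceil$. Each of the following events has probability at most $1/(3d)$:

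- some block fails;
- $\sigma^*>K$;
- link $N$ is sampled in the first $K$ steps.

Outside these events, (4.6) and induction give $\|x_{K+1}\|\ge G_0^N$. The bound on the condition number follows from (4.4).

*Proof of (a).* Take $\mu'=1$ and $R=\rho^{m/2}$. Choose a constant $\mu$ for which each block fails with conditional probability at most $1/6$. By (4.4), the condition number is at most $C$ and $\lambda_{\min}(H)\ge p/C$.

If link $t-1$ is not sampled after $\sigma_{t-1}$, then block $t$ evolves on its own until $\sigma_t$. Lemma 3.1 in dimension $m$ then gives $\|X_t\|\le R|c_t|$. The probability that link $t$ precedes the next sample of link $t-1$ is $1/2$.

Let $\mathcal S$ be the event that all blocks succeed and that this order of the links occurs for $2\le t<N$. Then $\mathbb P(\mathcal S)\ge3^{-N}$, and $|c_N|\ge G_0^{N-1}$ on $\mathcal S$. The Chernoff bound gives
$$\mathbb P\Big(\sigma_{N-1}\le\frac{N-1}{12p}\Big)\le4^{-(N-1)},\qquad\mathbb P\Big(\sigma^*>\frac{6N}p\Big)\le4^{-N}.$$
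For $N\ge7$, with probability at least $4^{-N}$, the event $\mathcal S$ thus occurs with $(N-1)/(12p)\le\sigma_N'\le6N/p$.

Cover this range by at most $7N$ windows of $\lceil1/p\rceil$ consecutive steps, each of which meets the range. For one of these windows, the probability that $\mathcal S$ occurs with $\sigma_N'$ in the window is at least $4^{-N}/(7N)$. Let $K$ be the last step of that window.

Since $p\le1/4$, with conditional probability at least $(1-2p)^{\lceil1/p\rceil}\ge1/32$, neither link $N-1$ nor link $N$ is sampled in the $\lceil1/p\rceil$ steps after $\sigma_N'$. In that case (4.6) gives $\|x_{K+1}\|\ge G_0^N$. Finally, $K\ge(N-1)/(12p)$ gives $K\lambda_{\min}(H)\ge N/C$. ∎

### 4.3. Realization by the midpoint rule

**Lemma 4.6.** *Fix $\eta$, $\underline u$, $\overline u$, a chain as above, and a horizon $K$. For all small $\alpha>0$, there are a uniformly sampled consistent LLSP with $\tau L=\theta$, an initial point, and a number $R_\alpha>0$ with the following properties as $\alpha\to0$.*

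- *The matrix $\tau A^\top A$ converges to the matrix $H$ of (4.4).*
- *For SGA-RMSProp with $B=1$ and the midpoint rule, $x_k/R_\alpha$ converges to the $k$th ideal iterate, for every sequence of samples and every $k\le K+1$.*

*Proof.* Represent the probe of coordinate $j$ by the vector
$$\hat a=\alpha\Big(e_j+\alpha\sum_{l\ne j}e_l\Big).$$
All weights are rational, so we can repeat each row a number of times proportional to its weight. Let $n$ be the resulting number of rows, and set $a_i=\hat a_i/\sqrt{n\tau}$ and $b=0$. Under uniform sampling, $M_k=\hat a\hat a^\top$ with the probabilities of the ideal process. For small $\alpha$ we have $\tau L=\theta$, and the probes contribute $O(\alpha^2)$ to $\tau A^\top A$.

There are finitely many sample sequences of length $K$. Let $r_0>0$ be the smallest nonzero absolute value of a coordinate of an ideal iterate on any of them. Put
$$R_\alpha=\frac{2\tau}{\alpha^3r_0\underline u},$$
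and start from $R_\alpha$ times the ideal initial point. We prove by induction on $k$ that $x_k/R_\alpha$ and $W_{k-1}$ converge to their ideal values.

Every working row has a zero entry, because there is at least one spare coordinate. When such a row is sampled, $g_k$ has a zero entry and $\beta_k=1$. The update is then the ideal one.

Suppose that the probe of coordinate $j$ is sampled. It moves $x_k/R_\alpha$ by $O(\alpha^2)$. Its gradient is
$$g_{k,l}=\frac{2s_\alpha}{r_0\underline u}\quad(l\ne j),\qquad g_{k,j}=\frac{2s_\alpha}{\alpha r_0\underline u},\qquad s_\alpha=\frac{x_{k,j}+\alpha\sum_{l\ne j}x_{k,l}}{R_\alpha}.$$
By induction, $s_\alpha$ converges to the ideal value of $x_j$. If that value is zero, then $g_{k,l}\to0$ for $l\ne j$, and so $\beta_k=1$ for small $\alpha$.

Otherwise, the limit of $|g_{k,l}|$ for $l\ne j$ is finite and at least $2/\underline u$, while $|g_{k,j}|\to\infty$. Thus (3.1) applies. All its numerators have positive limits, since the ideal weights are strictly below $\rho$. For small $\alpha$, the minimum in (3.1) is therefore attained at $j$, and it tends to zero.

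The midpoint rule now replaces $w_j$ by exactly $\Psi(w_j)$. It changes every other $u_l$ by $(1-\beta_k)(g_{k,l}^2-u_{k-1,l})$, which tends to zero. ∎

We can now state the main result.

**Theorem 4.7.** *Let $\overline u>\underline u>0$, $\rho=\overline u/\underline u$, $\eta>0$, $\theta\in(0,1]$, and $1<\Gamma<\Gamma(\rho)$. There is a constant $C=C(\rho,\theta,\Gamma)$ such that the following holds for every $d\ge C$ and every $\varepsilon>0$. For each of (i) and (ii), there are a uniformly sampled consistent LLSP in $\mathbb R^d$ with $\eta\overline uL=\theta$, a point $x_1\ne x^*$, and an integer $K$ for which SGA-RMSProp, with $B=1$ and the midpoint rule, has the stated property.*

(i) *We have $\kappa\le C$ and*
$$\mathbb E\|x_{K+1}-x^*\|\ge\Gamma^d\|x_1-x^*\| .$$
*On the same problem and for the same $K$, SGD with step size $\eta\overline u$ satisfies $\mathbb E\|x_{K+1}-x^*\|^2\le e^{-d/C}\|x_1-x^*\|^2$.*

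(ii) *We have $\kappa\le d^C$ and*
$$\mathbb P\big(\|x_{K+1}-x^*\|\ge\Gamma^d\|x_1-x^*\|\big)\ge1-1/d .$$

*Proof.* Choose $\Gamma<\Gamma_1<\Gamma_2<\Gamma(\rho)$. By Lemma 4.3(b), applied to $\Gamma_2$ with $\ell$ large, there is an amplifier in some $\mathbb R^{m-1}$ with $G_0/4\ge\Gamma_1^m$. Since $Nm\ge d-m$, both lower bounds in Proposition 4.5 exceed $2\Gamma^d$ for large $d$. Apply Lemma 4.6 with $\alpha$ small. The assertion about SGD follows from (1.4) and $K\lambda_{\min}(H)\ge N/C$. ∎

**Remark 4.8.** The constant $C$ does not depend on $\varepsilon$. In (i) we may therefore take $\varepsilon\le1/(2\rho(C+1))$, which meets the condition on the level in (1.3).

A smaller $\varepsilon$ is absorbed by adding probes, and $L/\lambda_d$ is of order $d\lceil1/\varepsilon\rceil$ in (i). Some growth of this ratio is necessary. If $\tau L\le1$, then (3.4) and $\Delta_k\preceq\varepsilon W_{k-1}$ show that each step multiplies $\mathbb E\|x_k\|_{W_{k-1}}^2$ by at most $1+\varepsilon-\tau\lambda_d/\rho$.

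## 5. Convergence analysis for a narrow range

By (2.1), the exponent of the lower bound decays like $e^{-C/\sqrt\delta}$ as $\delta\to0$. Lemma 3.1 only gives an exponent of order $\delta$. We now show that the lower bound has the correct form.

Assume $\tau L_B\le1$. Let $\mathcal F_k$ contain all information available before the $k$th batch is drawn, and put
$$\hat g_k=M_kx_k,\qquad\zeta_k=\hat g_k-Hx_k,\qquad\mathsf e_k=\langle x_k,Hx_k\rangle,\qquad\vartheta_k=\operatorname{tr}(W_{k-1}-I)/\delta .$$
The variable $\vartheta_k$ measures how much of the range has been used. It is $\mathcal F_k$-measurable, nondecreasing in $k$, and lies in $[0,d]$. By (3.3),
$$\mathbb E[\zeta_k\mid\mathcal F_k]=0,\qquad\mathbb E[\|\zeta_k\|^2\mid\mathcal F_k]\le\mathbb E[\|\hat g_k\|^2\mid\mathcal F_k]\le\mathsf e_k. \tag{5.1}$$

The next lemma shows that an increase of $\vartheta$ by $e^{c/\sqrt\delta}$ costs only a factor $1+2\delta$. Its dyadic decomposition is that of the Rademacher–Menshov theorem [8], with time measured by $\vartheta$.

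**Lemma 5.1.** *There is an absolute constant $C_0\ge4$ with the following property. Let $h_0\ge0$ be an integer with $C_0\delta(h_0+2)^2\le1$. Let $s\le t$ be bounded stopping times with $t\le\min\{k\ge s:\vartheta_k\ge\vartheta_s+2^{h_0}\}$. Then*
$$\mathbb E\Big[\|x_t\|_{W_{t-1}}^2+\frac12\sum_{s\le k<t}\mathsf e_k\ \Big|\ \mathcal F_s\Big]\le(1+2\delta)\|x_s\|_{W_{s-1}}^2 .$$

*Proof.* All expectations in this proof are conditional on $\mathcal F_s$. They are finite because the horizon is bounded. Note that $\delta\le1/16$.

Define the stopping times
$$\sigma_i=t\wedge\min\{k\ge s:\vartheta_k\ge\vartheta_s+i\},\qquad0\le i\le2^{h_0}.$$
For $0\le h\le h_0$, the *intervals of depth $h$* are $[\sigma_{i2^{h_0-h}},\sigma_{(i+1)2^{h_0-h}})$ for $0\le i<2^h$. They partition $[s,t)$.

For such an interval $J$, let $x_J$ be the iterate at its left endpoint. Let $O_J$ be the diameter of the set of iterates in $J$, with the right endpoint included. Put
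$$U_J=\sum_{k\in J}\|x_k-x_J\|_{\Delta_k}^2,\qquad Q=\max_h\ \mathbb E\sum_{J\text{ of depth }h}O_J^2,\qquad\mathcal D=\mathbb E\sum_{s\le k<t}\mathsf e_k .$$

*Step 1: bounding $U_J$.* On every interval, $\sum_{k\in J}\Delta_k\preceq\delta I$. On an interval of depth $h_0$ we also have $\sum_{k\in J}\|\Delta_k\|\le2\delta$. Indeed, the steps before the last one have total trace less than $\delta$, and the last one has norm at most $\delta$.

Let $J$ have depth $h$, let $k\in J$, and let $J=J_h\supset\dots\supset J_{h_0}\ni k$ be the nested intervals containing $k$. Then
$$x_k-x_J=(x_k-x_{J_{h_0}})+\sum_{i=h}^{h_0-1}(x_{J_{i+1}}-x_{J_i}).$$
The $i$th summand vanishes when $k$ lies in the left child of $J_i$. On the right child it is a single vector of norm at most $O_{J_i}$. Applying the Cauchy–Schwarz inequality to these at most $h_0+1$ terms and summing over $k$ gives
$$\mathbb E\sum_{J\text{ of depth }h}U_J\le(h_0+1)(2\delta+h_0\delta)Q\le\delta(h_0+2)^2Q. \tag{5.2}$$

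*Step 2: bounding $O_J$.* Let $J$ be nonempty. Choose $k^*\in J$ that minimizes $\mathsf e_k$, and put $v=x_{k^*}$. Then $|\langle Hx_k,x_k-v\rangle|\le2\mathsf e_k$ for $k\in J$.

The index $k^*$ need not be a stopping time, so we use it only along each sample path. Let $Y_1$ and $Y_2$ be the largest norms of the initial partial sums, over $J$, of $\langle\zeta_k,x_k-x_J\rangle$ and of $\zeta_k$, respectively. On every subinterval of $J$,
$$\Big|\sum\langle\zeta_k,x_k-v\rangle\Big|\le2Y_1+2Y_2O_J .$$
Moreover, $\sum_{k\in J}\|x_k-v\|_{\Delta_k}^2\le2U_J+2\delta O_J^2$.

Sum (3.4) between $k^*$ and any other point $l$ of $J$, or its right endpoint. Whether $l$ precedes or follows $k^*$, we obtain
$$\frac14O_J^2\le\max_l\|x_l-v\|^2\le2U_J+2\delta O_J^2+\sum_{k\in J}\big(4\mathsf e_k+\|\hat g_k\|^2\big)+4Y_1+4Y_2O_J .$$
Write $\mathcal D_J=\mathbb E\sum_{k\in J}\mathsf e_k$. By Lemma 2.3, (5.1), and the Cauchy–Schwarz inequality,
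$$\mathbb EY_1+\mathbb E[Y_2O_J]\le C\big(\mathcal D_J\,\mathbb EO_J^2\big)^{1/2}.$$
Since $2\delta\le1/8$, it follows that
$$\mathbb EO_J^2\le C_1(\mathbb EU_J+\mathcal D_J) \tag{5.3}$$
for an absolute constant $C_1\ge1$.

*Step 3: combining the bounds.* Take $C_0=8C_1$. Summing (5.3) over the intervals of one depth and using (5.2) gives $Q\le Q/8+C_1\mathcal D$. Hence $Q\le2C_1\mathcal D$, and (5.2) with $h=0$ gives $\mathbb EU_{[s,t)}\le\mathcal D/4$.

Finally, (3.4) with $v=0$ and (5.1) yield
$$\mathbb E\|x_t\|_{W_{t-1}}^2-\|x_s\|_{W_{s-1}}^2\le2\delta\|x_s\|^2+2\,\mathbb EU_{[s,t)}-\mathcal D\le2\delta\|x_s\|^2-\mathcal D/2 .\qquad∎$$

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Suppose that $1<\rho\le1+c$ and $\eta\overline uL_B\le1$. Then, on every consistent LLSP and for every $B$, $\varepsilon$, selection rule, and $K$,*
$$\mathbb E\|x_{K+1}-x^*\|^2\le4\exp\Big(d\,e^{-c/\sqrt{\rho-1}}-\frac{\eta\overline u\lambda_dK}7\Big)\|x_1-x^*\|^2 .$$

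*Proof.* Assume $\delta\le1/(4C_0)$, and take $h_0=\lfloor(C_0\delta)^{-1/2}\rfloor-2\ge0$. Put $\Lambda=1+2\delta$ and $\lambda=\tau\lambda_d$. We have $\lambda\le1$, since $H^2\preceq\mathbb EM_k^2\preceq H$. Define
$$V_k=\Lambda^{-\vartheta_k/2^{h_0}}\|x_k\|_{W_{k-1}}^2 .$$

Fix integers $K_0\le K_1$. Let $t_0=K_0$ and
$$t_{i+1}=K_1\wedge\min\{k\ge t_i:\vartheta_k\ge\vartheta_{t_i}+2^{h_0}\}.$$
On the event $t_i<K_1$, apply Lemma 5.1 to $t_i\le t_{i+1}$ and multiply by $\Lambda^{-\vartheta_{t_i}/2^{h_0}}$. The right-hand side becomes $\Lambda V_{t_i}$. The first term on the left is at least $\Lambda V_{t_{i+1}}$ if $t_{i+1}<K_1$, and at least $V_{K_1}$ otherwise. Each term $\mathsf e_k$ becomes at least $\lambda V_k/\rho$. Summing over $i$ gives
$$\mathbb EV_{K_1}+\frac\lambda{2\rho}\sum_{K_0\le k<K_1}\mathbb EV_k\le\Lambda\,\mathbb EV_{K_0}. \tag{5.4}$$

We pass from (5.4) to exponential decay as in Datko's theorem [4]. By (5.4), $\mathbb EV_k\ge\mathbb EV_{K_1}/\Lambda$ for every $k\le K_1$. Substituting this back gives
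$$\Big(1+\frac{\lambda(K_1-K_0)}{2\rho\Lambda}\Big)\mathbb EV_{K_1}\le\Lambda\,\mathbb EV_{K_0}.$$
Here $\Lambda\le9/8$ and $2\rho\Lambda\le2.4$. So $\mathbb EV$ falls by at least a factor $e$ in every $\lceil6/\lambda\rceil\le7/\lambda$ steps. It follows that
$$\mathbb EV_{K+1}\le\Lambda e\,e^{-\lambda K/7}V_1\le4e^{-\lambda K/7}\|x_1\|^2 .$$

Since $\vartheta_k\le d$, we have $\|x_{K+1}\|^2\le\exp(2\delta d/2^{h_0})V_{K+1}$. Finally,
$$2\delta/2^{h_0}\le16\delta\,2^{-(C_0\delta)^{-1/2}}\le e^{-c/\sqrt\delta}$$
for a small absolute constant $c$. ∎

The proof uses only (3.2), (3.3), and the fact that $W_k$ is diagonal and does not depend on future batches. It therefore applies to every preconditioner with these properties.

To compare the two bounds, define the worst-case growth
$$\mathcal A(d,\rho)=\sup\frac{\mathbb E\|x_{K+1}-x^*\|}{\|x_1-x^*\|}.$$
The supremum is over all consistent LLSPs in $\mathbb R^d$, sampling probabilities, initial points, batch sizes, levels, selection rules, and $K\ge0$, subject to $\overline u/\underline u=\rho$ and $\eta\overline uL\le1$.

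**Corollary 5.3.** *For every $\rho>1$,*
$$\Gamma(\rho)\le\liminf_{d\to\infty}\mathcal A(d,\rho)^{1/d}\le\limsup_{d\to\infty}\mathcal A(d,\rho)^{1/d}\le\sqrt\rho .$$
*There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $1<\rho\le1+c$,*
$$d\,e^{-C/\sqrt{\rho-1}}-C\ \le\ \log\mathcal A(d,\rho)\ \le\ d\,e^{-c/\sqrt{\rho-1}}+C. \tag{5.5}$$
*In this range of $\rho$, the growth is bounded by an absolute constant if $\rho-1\le c^2/\log^2d$. It is at least $e^{\sqrt d-C}$ if $\rho-1\ge4C^2/\log^2d$.*

*Proof.* The first assertion follows from Theorem 4.7 and Lemma 3.1. The upper bound in (5.5) follows from Theorem 5.2, since $L_B\le L$.

For the lower bound we may assume $d\ge6$, because $\mathcal A\ge1$. Take the amplifier of Lemma 4.3(a) with $\ell=\lfloor d/3\rfloor-1$. Its gain is $G=\Gamma(\rho)^\ell$, and its block size satisfies $m\le3\ell+2<d$.

If $G\ge8\rho$, then Proposition 4.5(b) with $\theta=1$ and Lemma 4.6 give $\mathcal A(d,\rho)\ge G/(32\rho)$. If $G<8\rho$, the same inequality is trivial. For $\rho\le2$, this gives
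$$\log\mathcal A(d,\rho)\ge\frac d3\log\Gamma(\rho)-C,$$
and (2.1) completes the proof of (5.5). The last two assertions follow by substitution. ∎

## 6. Concluding remarks

For batch size one, a monotone, bounded, and slowly changing preconditioner can increase the error exponentially in the dimension. This happens on well-conditioned problems and at step sizes for which SGD never increases the error. Any extension of (1.3) to this regime, with a level that depends only on $\rho$ and $\kappa$, must therefore carry an exponential prefactor. At these step sizes, a dimension-free prefactor is available for all levels and batch sizes when $\rho-1$ is at most a small multiple of $1/\log^2d$, and this order cannot be improved.

Three questions remain open.

1. We have not determined the exact base of the growth. It would be interesting to know whether $\mathcal A(d,\rho)^{1/d}$ converges to $\Gamma(\rho)$.
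2. Our probes have small norm but are sampled often, so the lower bound does not cover sampling proportional to the squared row norms.
3. The dependence of the growth on $B$, between $B=1$ and the large batches of [9], is not determined here.
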